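\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Vin}{V_{\mathrm{in}}}
\newcommand{\Vpar}{V_{\mathrm{par}}}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\Pdim}{Pdim}

\title{Tight VC-dimension bounds for piecewise linear networks\\ in terms of units and layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartlett, Harvey, Liaw and Mehrabian proved that a piecewise linear network with $W$ parameters, $U$ units and $L$ layers has VC-dimension $O(WL\log U)$. We replace $\log U$ by $\log(2U/L)+H$, where $H\le\log L$ is an entropy of the network's graph. This gives tight bounds at every depth. The largest VC-dimension of a ReLU network with $n$ inputs, $U$ units and $L$ layers is
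\[
\Theta\bigl((n+U)\,UL\log(2U/L)\bigr)\qquad\text{for all } 8\le L\le U,
\]
and it is $(1+o(1))(nU+U^2/2)L\log_2(U/L)$ whenever $L$ and $U/L$ tend to infinity, however slowly. If the number of parameters is prescribed instead of the number of inputs, the answer is $\Theta(WL\log(2U/L))$ for all $W\ge\max\{U,L^2\}$. We also reduce the exponent of the sample size in their growth function bound, from as much as $WL$ to $W$. The weights are arbitrary real numbers throughout. For very deep sparse networks a logarithmic gap remains.
\end{abstract}

\noindent\textbf{Keywords:} VC-dimension, pseudodimension, growth function, ReLU networks, graph entropy

\section{Introduction}

In distribution-free learning, the number of examples needed to train a classifier is governed by the VC-dimension of the class from which the classifier is chosen \cite{VC71,BEHW89}. For neural networks, one would therefore like to know exactly how this quantity depends on size and on depth. We first recall the definitions. All logarithms are to base 2.

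\begin{definition}[growth function, VC-dimension]
Let $\cF$ be a class of real-valued functions on a set $X$. Its \emph{growth function} $\Pi_\cF(m)$ is the maximum, over $x_1,\dots,x_m\in X$, of the number of vectors $(\ind[f(x_j)>0])_{j\le m}$ with $f\in\cF$. The points are \emph{shattered} if all $2^m$ vectors occur, and $\VCdim(\cF)$ is the supremum of the sizes of shattered sets.
\end{definition}

\begin{definition}[pseudodimension]
$\Pdim(\cF)$ is the supremum of those $m$ for which there are $x_1,\dots,x_m\in X$ and $y_1,\dots,y_m\in\R$ such that $(\ind[f(x_j)>y_j])_{j\le m}$ takes all $2^m$ values as $f$ ranges over $\cF$.
\end{definition}

Clearly $\VCdim(\cF)\le\Pdim(\cF)$. We prove lower bounds for the former and upper bounds for the latter.

Consider a network with $W$ parameters, $U$ units and $L$ layers, whose activation functions are piecewise linear with a bounded number of pieces. The standard example is the ReLU, $\sigma(z)=\max\{0,z\}$. Bartlett, Harvey, Liaw and Mehrabian \cite{BHLM19} proved the upper bounds $O(WL\log U)$ and $O(WU)$ on the VC-dimension, and their construction gives ReLU networks of VC-dimension $\Omega(WL\log(2U/L))$. These bounds agree if $L\le U^{0.99}$ or $L=\Theta(U)$, but not throughout the range in between. At $L=U/\log U$, for instance, they differ by a factor of order $\log U/\log\log U$.

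We remove this gap whenever $W\ge L^2$. In particular, we determine the largest VC-dimension that can be obtained from a given number of units arranged in a given number of layers.

\subsection{Our results}

Among ReLU architectures with at most $U$ units and at most $L$ layers, let $\Vin(n,U,L)$ be the largest VC-dimension of one with $n$ inputs, and let $\Vpar(W,U,L)$ be the largest VC-dimension of one with at most $W$ parameters. As in \cite{BHLM19}, edges may skip layers. The model is described in Section~\ref{sec:notation}. We begin with the lower bounds.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $n\ge1$ and $8\le L\le U\le W$,
\[
\Vin(n,U,L)\ge c\,(n+U)UL\log(2U/L),\qquad \Vpar(W,U,L)\ge c\,WL\log(2U/L).
\]
If $L\to\infty$ and $U/L\to\infty$, then, uniformly in $n\ge1$ and $W\ge U^2$,
\begin{align*}
\Vin(n,U,L)&\ge(1-o(1))\,(nU+U^2/2)\,L\log(U/L),\\
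\Vpar(W,U,L)&\ge(1-o(1))\,WL\log(U/L).
\end{align*}
\end{theorem}

This is proved in Section~\ref{sec:lower}. The constant-factor bound on $\Vpar$ is implicit in \cite{BHLM19}. The point of our construction is its leading constant. A network with $n$ inputs and $U$ units has room for about $nU+U^2/2$ edges, and we make almost all of them store about $L\log(U/L)$ bits each, even when $n=1$.

Our main result is the upper bound that matches Theorem~\ref{thm:lower}. To state it, regard each bias as an edge from an extra input node of constant value 1, so that parameters and edges are the same thing. Let $\ell(e)$ be the layer of the unit that the edge $e$ enters, and let $\lambda(e)=L+1-\ell(e)$ be the number of layers from $\ell(e)$ on. The \emph{effective depth} of \cite{BHLM19} is
\[
\bar L=\frac1W\sum_e\lambda(e)\in[1,L].
\]

\begin{definition}[path entropy]
An assignment of lengths $\rho(e)\in(0,1]$ to the edges is \emph{admissible} if every directed path has total length at most 1. The \emph{path entropy} of the architecture is
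\[
H=\inf_{\rho\text{ admissible}}\ \frac{1}{\bar LW}\sum_e\lambda(e)\log\frac1{\rho(e)}.
\]
\end{definition}

\begin{theorem}[Main upper bound]\label{thm:upper}
Let $\cF$ be the class computed by an architecture with $W$ parameters, $U$ units and $L$ layers. Suppose that the hidden units have piecewise polynomial activation functions with at most $p+1$ pieces and degree at most $d$, where $p,d\ge1$. Put
\[
A=\bar LW\Bigl(\log\frac{87pU}{\bar L}+H\Bigr)+W\log(30UL)+\Bigl(WL+\sum_e\binom{\lambda(e)}2\Bigr)\log d .
\]
Then
\[
\Pi_\cF(m)\le 2^A\,(m/W)^W\quad\text{for all } m\ge W,
\qquad\text{and}\qquad
\Pdim(\cF)\le A+W\log(2A/W).
\]
In particular, if $d=1$, then
\[
\VCdim(\cF)\le\Pdim(\cF)=O\bigl(\bar LW\log(2pU/\bar L)+\bar LWH+W\log U\bigr).
\]
\end{theorem}

\begin{remark}
The choice $\rho\equiv1/L$ shows that $H\le\log L$. Also $L\le U$ and $\sum_e\binom{\lambda(e)}2\le \bar LLW$. So for every architecture and every $d\geq 1$, Theorem~\ref{thm:upper} implies the main upper bound of \cite{BHLM19}, which is $O(\bar LW\log(pU)+\bar LLW\log d)$. The entropy can be much smaller than $\log L$. Lemma~\ref{lem:entropy} shows that $\bar LWH=O(WL)$ if $W=\Omega(U^2)$. It also shows that $H$ is small when the parameters are concentrated in a few layers near the input.
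\end{remark}

Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}. In the argument of \cite{BHLM19}, a cost of $W\log L$ per layer arises in two ways. The sample has about $L$ times as many points as there are parameters, and the polynomials in the parameters have degree about $L$. We avoid the first cost by showing that it is enough to count the behaviours of the network on $W$ points. We reduce the second by giving each parameter its own weight in the degree.

Together, the two theorems give the following.

\begin{theorem}[Tight bounds]\label{thm:tight}
Let $n\ge1$ and $8\le L\le U\le W$. The following hold with absolute implied constants.
\begin{enumerate}
\item[(a)] $\Vin(n,U,L)=\Theta\bigl((n+U)UL\log(2U/L)\bigr)$.
\item[(b)] $\Vpar(W,U,L)=O\bigl(WL\log(2U/L+L^2/W)\bigr)$. If $W\ge L^2$, then
\[
\Vpar(W,U,L)=\Theta\bigl(WL\log(2U/L)\bigr).
\]
\item[(c)] If $L\to\infty$ and $U/L\to\infty$, then, uniformly in $n\geq 1$ and $W\ge U^2$,
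\begin{align*}
\Vin(n,U,L)&=(1+o(1))\,(nU+U^2/2)\,L\log(U/L),\\
\Vpar(W,U,L)&=(1+o(1))\,WL\log(U/L).
\end{align*}
\item[(d)] If $m\ge W\ge L^2$, then the largest value of $\log\Pi_\cF(m)$ over the architectures that define $\Vpar(W,U,L)$ is
\[
\Theta\bigl(\min\{m,\ WL\log(2U/L)+W\log(m/W)\}\bigr).
\]
\end{enumerate}
The upper bounds remain true for the pseudodimension. They also hold for arbitrary piecewise linear activation functions, with implied constants and $o(1)$ terms that depend on the number of pieces.
\end{theorem}

The proof is in Section~\ref{sec:tight}. As an example, fix $n$ and take $L=\lfloor U/\log U\rfloor$. Both upper bounds of \cite{BHLM19} then give $\Vin=O(U^3)$, whereas the true order is $U^3\log\log U/\log U$. More generally, for fixed $n$ the VC-dimension can be of order $U^3$ only if $L=\Omega(U)$.

\begin{remark}
The bound is tight for a concrete architecture. Take $n$ inputs and $L-1\ge15$ hidden layers of $k\ge1$ ReLUs, and connect every unit to all nodes of all earlier layers. Then $W=\Theta((n+kL)kL)$, and the VC-dimension is $\Theta(WL\log(2k))$, with no relation required between $k$ and $L$. The upper bound is part (a). For the lower bound, put $L'=\lfloor L/2\rfloor$ and take any network with $kL'$ units and $L'$ layers. Splitting its hidden layers into layers of at most $k$ units produces at most $2L'-1$ hidden layers. So our architecture can simulate it, and part (a) applies again.
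\end{remark}

\begin{remark}
The growth function bound of \cite{BHLM19} has degree $\bar LW$ in $m$, and ours has degree $W$. This matters for learning to high accuracy. The probability that some hypothesis consistent with $m$ random examples has error above $\varepsilon$ is at most $2\Pi_\cF(2m)2^{-\varepsilon m/2}$ \cite{BEHW89}. By Theorem~\ref{thm:upper}, every consistent learner therefore succeeds with probability $1-\delta$ from $O\bigl((A+W\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon\bigr)$ examples. Here $\log\frac1\varepsilon$ multiplies only the number of parameters, where the usual bound has it multiply the VC-dimension.
\end{remark}

We do not settle the sparse case, in which $W$ is much smaller than $L^2$. For a narrow network of constant width without skip connections, our estimates give nothing essentially better than $H\le\log L$. In particular, when only $W$ and $L$ are prescribed, the gap between $WL\log(W/L)$ and $WL\log W$ remains open in the range $W^{0.99}\ll L\ll W$.

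\subsection{Related Work}

Upper bounds for piecewise polynomial networks go back to Goldberg and Jerrum \cite{GJ95}, who applied Warren's count of sign patterns \cite{W68} to all the polynomials that a computation might test. For piecewise linear networks this gives $\log\Pi_\cF(m)=O(WU+W\log m)$, which has the right dependence on $m$ but does not see the depth. The layer-by-layer count is due to Bartlett, Maiorov and Meir \cite{BMM98} and was refined in \cite{BHLM19}. Our Lemma~\ref{lem:layers} follows their scheme. The monograph \cite{AB99} covers the earlier literature.

Describing a cell by the few constraints that define it is a familiar device in geometry \cite{W68,CS89} and in sample compression \cite{LW86}. We apply it to constraints that themselves depend on the state of the network. Rojas and Vidyasagar \cite{RV01} used Newton polytopes in place of total degrees to sharpen VC-dimension bounds for polynomial activations. Lemma~\ref{lem:weighted} is in the same spirit, and we derive it directly from Warren's theorem. Admissible lengths are the positive points of Stanley's chain polytope \cite{S86} for the natural partial order on the edges. Thus $H$ is K\"orner's entropy of the corresponding comparability graph \cite{CKLMS90,KK95}, although we need none of that theory.

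Lower bounds by bit extraction appear in \cite{KS97,BMM98,BHLM19}. We use the folding maps of \cite{MPCB14,T16}, and we select a bit by rescaling the input, as in the classical proof that sinusoids have infinite VC-dimension \cite[Chapter~7]{AB99}. It is known that $U$ units can memorize on the order of $U^2$ values \cite{H03,YSJ19}, and Shen, Yang and Zhang \cite{SYZ22} combine such memories with bit extraction. Lemma~\ref{lem:memory} is a version that wastes almost no edges.

When the weights are bounded, covering numbers give bounds for fully connected networks that have no factor $\log L$ \cite{OB24}. Nagler \cite{N26} obtains matching approximation rates, and records as open whether large weights can do better when the depth is superpolynomial in the width. That question concerns the sparse case, and we do not answer it.

\subsection{Notation}\label{sec:notation}

We write $[m]=\{1,\dots,m\}$, and $\eu$ is the base of the natural logarithm.

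An \emph{architecture} is a directed graph without parallel edges whose nodes are arranged in layers $0,1,\dots,L$, together with an activation function for each node outside layer 0. Every edge goes from a lower layer to a higher one. Layer 0 consists of the input nodes. The other nodes are the \emph{units}, and layer $i$ contains $k_i\ge1$ of them, so that $U=\sum_ik_i$. Layer $L$ consists of the output unit alone, whose activation function is the identity. The remaining units are \emph{hidden}. Every unit has a bias, which we treat as an edge as explained above. We let $W_i$ be the number of edges with $\ell(e)\le i$, so that $\sum_{i=1}^LW_i=\bar LW$.

Given a parameter vector $\theta\in\R^W$ and an input $x$, the \emph{net input} of a unit $u$ is the sum, over the edges $e=(v,u)$, of $\theta_e$ times the output of $v$. The output of $u$ is its activation function applied to its net input. The class $\cF$ consists of the functions of $x$ computed at the output unit as $\theta$ ranges over $\R^W$.

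A function is \emph{piecewise polynomial} if $\R$ can be partitioned into finitely many intervals, its \emph{pieces}, on each of which it agrees with a polynomial. We do not assume continuity, and different hidden units may have different activation functions. In a \emph{ReLU architecture}, all hidden units use $\sigma$.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The network has two parts. The first looks up a stored real number and scales it by a power of 2 specified by the input. The second reads one bit from the result. Since edges may skip layers, any affine combination of inputs and earlier units can be fed to a later unit without using further units. We describe the second part first.

\begin{lemma}\label{lem:fold}
Let $k\ge2$ and $t\ge1$ be integers, and put $J=\lfloor t\log k\rfloor$. Let $g$ be a linear combination of the units of a network of ReLUs. Suppose there are points $x_{\nu,j}$, for $\nu\in[N]$ and $0\le j<J$, such that for every $a\in[0,1]^N$ some choice of parameters gives $g(x_{\nu,j})=2^{-j}a_\nu$ for all $\nu,j$. Then appending $t$ layers of $k$ ReLUs and an output unit gives an architecture of VC-dimension at least $NJ$.
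\end{lemma}

\begin{proof}
Let $\Lambda(z)$ be the distance from $z$ to the nearest even integer. The function $\Lambda$ is even and has period 2, and $\Lambda(z)\equiv\pm z\pmod 2$. Hence $\Lambda(l\Lambda(z))=\Lambda(lz)$ for every integer $l$. For $z\in[0,1]$ we have
\begin{equation}\label{eq:fold}
\Lambda(kz)=\sigma(kz)+2\sum_{l=1}^{k-1}(-1)^l\sigma(kz-l).
\end{equation}
So $t$ layers of $k$ units compute $\Lambda(k^tz)$ for $z\in[0,1]$. We apply them to $z=2^Jk^{-t}g$, which lies in $[0,1]$ at the given points, and subtract $1/2$ in the output unit. The output at $x_{\nu,j}$ is
\[
\Lambda(2^{J-j}a_\nu)-\tfrac12=\tau^{J-j}(a_\nu)-\tfrac12,
\]
where $\tau^l$ is the $l$th iterate of $\tau(z)=\Lambda(2z)$. The map $\tau$ sends each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. By choosing preimages successively, we can find $a_\nu\in(0,1)$ for which each of $\tau^J(a_\nu),\dots,\tau^1(a_\nu)$ lies in a prescribed one of these two intervals. Thus the $NJ$ points are shattered.
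\end{proof}

The next lemma provides the lookup.

\begin{lemma}\label{lem:memory}
Let $n,b\ge1$ and $r\ge2$ be integers, and put
\[
K=rb,\qquad q=\lceil\sqrt{K+1}\,\rceil,\qquad N=\binom r2b^2+(n-1)(K-1).
\]
There are points $x_1,\dots,x_N\in[1,\frac32]\times\R^{n-1}$, a network of at most $K+6q$ ReLUs in $r+3$ layers, and a linear combination $g$ of its units with the following property. For every $a\in[0,1]^N$, some choice of parameters gives $g(x_\nu)=a_\nu$ for all $\nu$.
\end{lemma}

\begin{proof}
The last $r$ layers contain units $h_1,\dots,h_K$, placed in order, $b$ to a layer. Those lying in layers before $h_v$ are $h_1,\dots,h_{P(v)}$, where $P(v)=b(\lceil v/b\rceil-1)<v$. We take $g=\sum_{u=1}^K(-1)^uh_u$.

\emph{The points.} Write $\xi_1,\dots,\xi_n$ for the coordinates of the input and $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis. For $1\le i<v\le K$, let
\[
z(v,i)=\Bigl(1+\frac{Kv+i}{4K^2}\Bigr)\mathbf e_1 .
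\]
Let $G_1$ be empty, and for $2\le v\le K$ let
\[
G_v=\{z(v,i):1\le i\le P(v)\}\ \cup\ \{z(v,v-1)+\mathbf e_l:2\le l\le n\}.
\]
These sets contain $N$ points in total, all with $\xi_1\in[1,\frac32]$. From now on we consider only these points, and regard $a$ as a function on them. The first coordinate of a point determines its pair $(v,i)$.

\emph{The first three layers.} These make $v$, $i$ and the product $vi$ available as affine combinations. The integer $y=Kv+i$ is an affine function of $\xi_1$, and for integers $y',y''$ we have $\ind[y'\ge y'']=\sigma(y'-y''+1)-\sigma(y'-y'')$. In what follows, $l$ ranges over $[q-1]$.

The first layer computes $\alpha_l=\ind[y\ge lqK]$. Since $v<q^2$, we have $\sum_l\alpha_l=\lfloor v/q\rfloor$. The second layer computes $\beta_l=\ind[\,y-qK\lfloor v/q\rfloor\ge lK\,]$. Then $v=q\sum_l\alpha_l+\sum_l\beta_l$ and $i=y-Kv$. The third layer computes $\alpha_li=\sigma(i-K+K\alpha_l)$ and $\beta_li=\sigma(i-K+K\beta_l)$, and $vi$ is a linear combination of these. Fewer than $6q$ units have been used.

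Consequently, for each fixed $u\in[K]$, the function
\[
\chi_u=(v-u)\bigl(u-i+\tfrac12\bigr)
\]
is available to all later layers. It vanishes on $G_u$, is positive at the points with $i\le u<v$, and is negative at all other points.

\emph{The remaining layers.} We set $h_u=\sigma(\varphi_u+\Gamma_u\chi_u)$, where $\Gamma_u>0$ and $\varphi_u$ is a linear combination of $h_1,\dots,h_{P(u)},\xi_2,\dots,\xi_n$. We choose $\varphi_u$ and $\Gamma_u$ for $u=1,\dots,K$ in turn, so that
\begin{enumerate}
\item[(i)] $h_u=0$ wherever $\chi_u<0$;
\item[(ii)] $h_u>1+\sum_{w<u}h_w$ wherever $\chi_u>0$;
\item[(iii)] $\sum_{w\le u}(-1)^wh_w=a$ on $G_u$.
\end{enumerate}
Once $\varphi_u$ has been chosen, (i) and (ii) hold for all large $\Gamma_u$, and $\Gamma_u$ has no effect on $G_u$. So it suffices to choose $\varphi_u$ so that (iii) holds. For $u=1$ we take $\varphi_1=0$.

Let $u\ge2$. Condition (iii) asks that $h_u$ agree on $G_u$ with
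\[
\eta=(-1)^u\Bigl(a-\sum_{w<u}(-1)^wh_w\Bigr)\ \ge\ h_{u-1}-1-\sum_{w<u-1}h_w .
\]
Since $\chi_{u-1}>0$ on $G_u$, condition (ii) for $u-1$ shows that $\eta>0$ there. It is therefore enough to arrange that $\varphi_u=\eta$ on $G_u$.

Consider the points $z(u,i)$ with $i\le P(u)$. At these points $\xi_2,\dots,\xi_n$ vanish. By (i) and (ii), for $w\le P(u)$ the value of $h_w$ at $z(u,i)$ is zero if $w<i$ and positive if $w\ge i$. So the equations at these points form a nonsingular triangular system for the coefficients of $h_1,\dots,h_{P(u)}$. After solving it, we use the coefficient of $\xi_l$ to satisfy the equation at $z(u,u-1)+\mathbf e_l$, for each $l\geq 2$. This completes the induction.

On $G_v$, every $h_u$ with $u>v$ vanishes by (i). Hence $g=a$ on $G_v$ by (iii).
\end{proof}

We join the two parts using the positive homogeneity of $\sigma$.

\begin{lemma}\label{lem:combine}
With $J$ as in Lemma~\ref{lem:fold} and $K,q,N$ as in Lemma~\ref{lem:memory},
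\[
\Vin\bigl(n,\ K+6q+2J+kt+1,\ r+t+5\bigr)\ge NJ.
\]
\end{lemma}

\begin{proof}
Put $x_{\nu,j}=2^{-j}x_\nu$ for $0\le j<J$. The first coordinate of this point lies in $[2^{-j},\frac32\cdot2^{-j}]$, and these $J$ intervals are disjoint. Hence one layer of at most $2J$ ReLUs provides a function $\gamma$ of $\xi_1$ with $\gamma(x_{\nu,j})=2^{-j}$: use one ramp across each gap between consecutive intervals.

Place the network of Lemma~\ref{lem:memory} after this layer, and replace each of its biases $\beta$ by $\beta\gamma$. By induction over the layers, the output of each unit at $x_{\nu,j}$ is $2^{-j}$ times its former output at $x_\nu$. Thus $g(x_{\nu,j})=2^{-j}a_\nu$, and Lemma~\ref{lem:fold} applies. The number of layers is $1+(r+3)+t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\kappa=U/L$. For $\Vin$ we use Lemma~\ref{lem:combine}. For $\Vpar$ we apply Lemma~\ref{lem:fold} directly to the single unit $g(x)=\sigma(a^\top x)$ on $\R^N$, with $x_{\nu,j}=2^{-j}\mathbf e_\nu$.

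\emph{The asymptotic bounds.} Take $r=\lfloor\sqrt L\rfloor$, $t=L-r-5$ and $k=\lfloor\kappa/\log\kappa\rfloor$. Then $J=(1-o(1))L\log\kappa$ and $J\le kt=o(U)$. Let $b$ be the largest integer for which Lemma~\ref{lem:combine} uses at most $U$ units. Since $q$ and $r$ are $O(\sqrt U)$, we have $K=(1-o(1))U$. Therefore, uniformly in $n$,
\[
N=(1-1/r)K^2/2+(n-1)(K-1)=(1-o(1))(nU+U^2/2).
\]
This gives the bound on $\Vin$. For $\Vpar$, use the same $t$ and $k$. Each appended layer needs edges only from the preceding layer. So apart from the $N$ entries of $a$ there are at most $(t+1)(k+1)^2=o(U^2)$ parameters, and we may take $N=(1-o(1))W$.

\emph{The constant-factor bounds.} A single linear unit with $n$ inputs has $n+1$ parameters and VC-dimension $n+1$. This settles the case of bounded $U$, so we assume that $U$ exceeds a large absolute constant. Take $t=\lceil L/100\rceil$ and $k=\lfloor U/(8t)\rfloor$. Then $t\le L/8\le L-7$ and $t\le U/50$. It follows that $k\ge\max\{6,\lfloor\kappa\rfloor\}$, and so $k^2\ge2\kappa$. Hence
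\[
\frac{L}{400}\log(2\kappa)\le J\le kt\le\frac U8 .
\]
For $\Vin$, take $r=2$ and $b=\lfloor U/4\rfloor$. Lemma~\ref{lem:combine} uses at most $L$ layers and at most $7U/8+O(\sqrt U)\le U$ units, and $N=\Omega((n+U)U)$.

For $\Vpar$, we save edges by computing each sum \eqref{eq:fold} in a unit of its own. The sum is nonnegative, so this unit may be a ReLU; the last such unit is the output unit. The network then has $2t+1\le L$ layers, $1+(k+1)t\le U$ units and $N+1+(3k+1)t\le N+U/2$ parameters. We may therefore take $N=\lfloor W/2\rfloor$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We use two classical bounds on numbers of connected components.

\begin{lemma}\label{lem:classical}
Let $f_1,\dots,f_s$ be real polynomials in $N\geq 1$ variables, of degree at most $D$, where $D\ge1$.
\begin{enumerate}
\item[(a)] {\rm(Warren \cite[Theorem~2]{W68})} The subset of $\R^N$ on which none of them vanishes has at most $2(2D)^N\sum_{k=0}^N2^k\binom sk$ connected components. If $s\ge N$, this is at most $2(4\eu Ds/N)^N$.
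\item[(b)] {\rm(Milnor \cite[Theorem~2]{M64})} The subset of $\R^N$ on which all of them vanish has at most $D(2D-1)^{N-1}\le(2D)^N$ connected components.
\end{enumerate}
\end{lemma}

Given positive weights $\rho_1,\dots,\rho_N$, the \emph{$\rho$-degree} of a monomial $\prod_i\theta_i^{\alpha_i}$ is $\sum_i\rho_i\alpha_i$. The $\rho$-degree of a polynomial is the largest $\rho$-degree of its monomials. We need a form of Warren's bound for this notion of degree.

\begin{lemma}\label{lem:weighted}
Let $\rho_1,\dots,\rho_N\in(0,1]$, and let $f_1,\dots,f_s$ be polynomials on $\R^N$ of $\rho$-degree at most 1, where $s\ge N$. The number of sign vectors in $\{-1,+1\}^s$ that they take at points where none of them vanishes is at most
\[
\Bigl(\frac{87s}N\Bigr)^N\prod_{i=1}^N\frac1{\rho_i}.
\]
\end{lemma}

\begin{proof}
The idea is to make a substitution that turns $\rho$-degree into ordinary degree and replicates each sign vector many times.

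Let $Q$ be the number of sign vectors, and choose $R$ so that all of them occur in $(-R,R)^N$. Fix an integer $D\ge\max_i1/\rho_i$ and put $a_i=\lceil D\rho_i\rceil$. Then $D\rho_i\le a_i\le2D\rho_i$ and $a_i\le D$. Let $T_a$ be the Chebyshev polynomial of degree $a$, defined by $T_a(\cos\phi)=\cos a\phi$. Consider the following polynomials in $y\in\R^N$:
\[
g_j(y)=f_j\bigl(RT_{a_1}(y_1),\dots,RT_{a_N}(y_N)\bigr)\quad(j\in[s]),
\qquad
1-T_{a_i}(y_i)^2\quad(i\in[N]).
\]
There are at most $2s$ of them, and each has degree at most $2D$. Let $\Omega$ be the set on which none of them vanishes. By Lemma~\ref{lem:classical}(a), $\Omega$ has at most $2(16\eu Ds/N)^N$ components.

The zeros $\cos(l\pi/a)$, $0\le l\le a$, of $1-T_a^2$ cut $(-1,1)$ into $a$ open intervals, and $T_a$ maps each of these onto $(-1,1)$. Taking products gives $\prod_ia_i$ disjoint open boxes whose boundaries do not meet $\Omega$. The substitution maps each box onto $(-R,R)^N$, so $(g_1,\dots,g_s)$ takes all $Q$ sign vectors in each box. Two points of $\Omega$ that lie in different boxes, or that have different sign vectors, belong to different components. Therefore
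\[
Q\,D^N\prod_i\rho_i\ \le\ Q\prod_ia_i\ \le\ 2(16\eu Ds/N)^N\ \le\ (32\eu Ds/N)^N .
\]
The factor $D^N$ cancels, and $32\eu<87$.
\end{proof}

Now fix an architecture as in Theorem~\ref{thm:upper}. A \emph{sample point} is a pair $(x,y)$, consisting of an input $x$ and a threshold $y\in\R$. At this sample point, we declare the pieces of the output unit to be $(-\infty,y]$ and $(y,\infty)$. The pieces of a hidden unit are those of its activation function. A \emph{state} $s=(s_u)_u$ assigns a piece to every unit. A parameter vector \emph{induces} the state that assigns to each unit the piece containing its net input.

Let $M(m)$ be the maximum, over all sequences of $m$ sample points, of the number of $m$-tuples of states induced by parameter vectors. A state records whether the output exceeds $y$. Hence
\begin{equation}\label{eq:states}
\Pi_\cF(m)\le M(m),\qquad\text{and}\qquad 2^m\le M(m)\ \text{ if } m\le\Pdim(\cF).
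\end{equation}

For an input $x$ and a state $s$, replace the activation function of each hidden unit $v$ by the polynomial belonging to the piece $s_v$. The net input of a unit $u$ then becomes a polynomial $P^s_{x,u}(\theta)$. This polynomial depends only on the entries of $s$ in the layers before $u$. If $\theta$ induces those entries, then $P^s_{x,u}(\theta)$ is the true net input of $u$.

\begin{lemma}\label{lem:degree}
Let $\rho$ be admissible and let $i\in[L]$. For the $W_i$ edges with $\ell(e)\le i$, put $\rho^{(i)}(e)=\rho(e)\,d^{\,\ell(e)-i}$. If $u$ lies in one of the layers $1,\dots,i$, then $P^s_{x,u}$ involves only the parameters of these edges and has $\rho^{(i)}$-degree at most 1. Moreover, every $P^s_{x,u}$ has ordinary degree at most $Ld^{L-1}$.
\end{lemma}

\begin{proof}
Let $\mu(u)\le1$ be the largest $\rho$-length of a path ending at $u$. We show by induction on $j\le i$ that if $u$ is in layer $j$, then $P^s_{x,u}$ has $\rho^{(i)}$-degree at most $d^{j-i}\mu(u)$.

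The polynomial is a sum with one term for each edge $e=(v,u)$, namely $\theta_e$ times the output of $v$. If $v$ is an input node, the term has $\rho^{(i)}$-degree at most $d^{j-i}\rho(e)\le d^{j-i}\mu(u)$. If $v$ is a unit in layer $j'<j$, its output has $\rho^{(i)}$-degree at most $d\cdot d^{j'-i}\mu(v)\le d^{j-i}\mu(v)$. The term then has $\rho^{(i)}$-degree at most $d^{j-i}(\rho(e)+\mu(v))\le d^{j-i}\mu(u)$, as required.

For the last assertion, take $\rho\equiv1/L$ and $i=L$. Every weight is then at least $1/(Ld^{L-1})$.
\end{proof}

We first count the states on exactly $W$ sample points.

\begin{lemma}\label{lem:layers}
$\displaystyle \log M(W)\le\bar LW\Bigl(\log\frac{87pU}{\bar L}+H\Bigr)+\sum_e\binom{\lambda(e)}2\log d$.
\end{lemma}

\begin{proof}
Fix $W$ sample points and an admissible $\rho$. Suppose that the pieces of all units in the layers before layer $i$ have been specified, at all $W$ points. We bound the number of extensions of this specification to layer $i$ that are induced by some parameter vector. Choose one such vector for each extension.

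At the chosen vectors, the net input of a unit $u$ of layer $i$ at the $j$th sample point is given by a single polynomial $P_{j,u}$. The pieces of $u$ divide the finitely many values of $P_{j,u}$ at these vectors into at most $p+1$ consecutive groups. Choose a number $\zeta$ strictly between each two consecutive groups, and form the polynomials $P_{j,u}-\zeta$. Over all $j$ and $u$ we obtain at most $pk_iW$ polynomials. None of them vanishes at a chosen vector, and different chosen vectors give different sign vectors. Add copies of the constant 1 to make the number of polynomials exactly $pk_iW$, which is at least $W_i$. By Lemmas~\ref{lem:weighted} and~\ref{lem:degree}, the number of extensions is at most
\[
\Bigl(\frac{87pk_iW}{W_i}\Bigr)^{W_i}\prod_{e:\,\ell(e)\le i}\frac{d^{\,i-\ell(e)}}{\rho(e)} .
\]

We multiply these bounds over $i\in[L]$. An edge $e$ occurs for $\lambda(e)$ values of $i$, and the corresponding exponents of $d$ are $0,1,\dots,\lambda(e)-1$. Thus
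\[
\log M(W)\le\sum_{i=1}^LW_i\log\frac{87pk_iW}{W_i}+\sum_e\lambda(e)\log\frac1{\rho(e)}+\sum_e\binom{\lambda(e)}2\log d .
\]
Recall that $\sum_iW_i=\bar LW$ and $\sum_ik_i=U$. By concavity of the logarithm, the first sum is at most $\bar LW\log(87pU/\bar L)$. Taking the infimum over $\rho$ finishes the proof.
\end{proof}

The next lemma passes from $W$ points to any larger number. Its cost is paid once, rather than in every layer.

\begin{lemma}\label{lem:reduce}
Let $D=Ld^{L-1}$. For all $m\ge W$,
\[
M(m)\le\binom mW\,(4\eu UD)^W\,M(W).
\]
\end{lemma}

\begin{proof}
Fix sample points $(x_1,y_1),\dots,(x_m,y_m)$, and write $P^s_{j,u}$ for $P^s_{x_j,u}$. Let $\mathcal S$ be the set of induced tuples $\bs=(s^1,\dots,s^m)$ of states. For each $\bs\in\mathcal S$, choose a parameter vector $\theta_\bs$ that induces it. We shall give each $\bs$ a short code from which it can be recovered.

\emph{Step 1: replacing the pieces by generic closed intervals.} Fix $j\in[m]$ and a unit $u$, and consider the finitely many net inputs of $u$ at $x_j$ under the vectors $\theta_\bs$. For each piece $r$ of $u$ that contains some of these values, choose an interval $I_{j,u,r}=[\alpha_{j,u,r},\beta_{j,u,r}]$ that contains those values in its interior. Since the pieces are disjoint intervals, we can make the intervals $I_{j,u,r}$ pairwise disjoint for fixed $j$ and $u$. These properties survive small independent perturbations of all the endpoints. We use this freedom to ensure the following.
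\begin{itemize}
\item[$(*)$] Take any $W+1$ distinct pairs $(j,u)$. For each of them, take an equation of the form $P^s_{j,u}(\theta)=\alpha_{j,u,r}$ or $P^s_{j,u}(\theta)=\beta_{j,u,r}$, with any $s$ and $r$. Then these $W+1$ equations have no common solution $\theta\in\R^W$.
\end{itemize}
Indeed, the right-hand sides of such a system are $W+1$ different coordinates of the vector of all endpoints. The system is solvable only if they form a point in the image of a fixed polynomial map $\R^W\to\R^{W+1}$, and this image has Lebesgue measure zero. There are finitely many systems, so almost every perturbation satisfies $(*)$.

\emph{Step 2: disjoint closed cells.} For $\bs\in\mathcal S$, define
\[
C_\bs=\bigl\{\theta\in\R^W:\ P^{s^j}_{j,u}(\theta)\in I_{j,u,s^j_u}\ \text{ for all } j\in[m]\text{ and all units } u\bigr\}.
\]
This set is closed and contains $\theta_\bs$. It is defined by $2U$ weak inequalities for each $j$, and these inequalities are determined by $j$ and $s^j$.

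The sets $C_\bs$ are pairwise disjoint. To see this, let $\bs\ne\tilde\bs$, pick $j$ with $s^j\ne\tilde s^j$, and let $u$ be a unit in the lowest possible layer with $s^j_u\ne\tilde s^j_u$. The two states agree in all earlier layers, so they give the same polynomial for $u$. The sets $C_\bs$ and $C_{\tilde\bs}$ require this polynomial to lie in disjoint intervals.

\emph{Step 3: each cell contains a component of a variety.} Choose $\theta^*\in C_\bs$ at which as many as possible of the defining inequalities hold with equality, and let $T$ be the set of those inequalities. At most one of the two inequalities for a pair $(j,u)$ belongs to $T$, so $(*)$ gives $|T|\le W$. Let $Z\subseteq\R^W$ be the set on which all inequalities of $T$ hold with equality, with $Z=\R^W$ if $T$ is empty. Let $Y$ be the connected component of $Z$ that contains $\theta^*$.

We claim that $Y\subseteq C_\bs$. The set $Y\cap C_\bs$ is nonempty and closed in $Y$. At each of its points, all defining inequalities outside $T$ are strict, by the maximality of $|T|$. So it is also open in $Y$, and the claim follows because $Y$ is connected.

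\emph{Step 4: the code.} Choose a set $X\subseteq[m]$ of size $W$ that contains every index $j$ occurring in $T$. The code of $\bs$ consists of:
\begin{itemize}
\item the set $X$, for which there are $\binom mW$ possibilities;
\item the tuple $(s^j)_{j\in X}$, for which there are at most $M(W)$ possibilities, since $\theta_\bs$ induces it;
\item the subset $T$ of the $2UW$ inequalities determined by the first two items, for which there are at most $\sum_{l\le W}\binom{2UW}l\le(2\eu U)^W$ possibilities;
\item the component $Y$ of the set $Z$ determined by the first three items, for which there are at most $(2D)^W$ possibilities, by Lemmas~\ref{lem:classical}(b) and~\ref{lem:degree}.
\end{itemize}
The code determines the nonempty set $Y\subseteq C_\bs$. By Step 2, it therefore determines $\bs$. Multiplying the four counts proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
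We have $\binom mW\le(\eu m/W)^W$ and $4\eu^2<30$. So Lemmas~\ref{lem:layers} and~\ref{lem:reduce} give, for $m\ge W$,
\[
M(m)\le M(W)\,\bigl(30ULd^{L}\bigr)^W(m/W)^W\le2^A(m/W)^W .
\]
By \eqref{eq:states}, this proves the bound on the growth function.

Now let $m\le\Pdim(\cF)$ be a positive integer, and put $z=m/W$ and $a=A/W$. Note that $a\geq\log 30>4$. We must show that $z\le a+\log(2a)$, so we may assume that $z\ge4$. By \eqref{eq:states}, $z\le a+\log z$. Since $\log z\le z/2$, this gives $z\le2a$. Substituting back gives $z\le a+\log(2a)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}\label{sec:tight}

It remains to estimate the path entropy. The main observation is that in a graph with many edges, most edges must join units that are far apart, and no path can use many such edges.

\begin{lemma}\label{lem:entropy}
Consider an architecture with $W$ parameters, $U$ units and $L$ layers, and put $S=\bar LW$. Then
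\[
H\le1+2\log\Bigl(1+\frac{2LU^2}S\Bigr).
\]
Also $H\le\sum_{i=1}^L\omega_i\log(1/\omega_i)$, where $\omega_i=\frac1S\sum_{e:\,\ell(e)=i}\lambda(e)$.
\end{lemma}

\begin{proof}
Number the units $1,\dots,U$ in order of their layers. Give length $1/2$ to each edge that leaves an input node, including the biases. Give length $(v-u)/(2U)$ to an edge from unit $u$ to unit $v$. A path has at most one edge of the first kind, and the lengths of its other edges telescope to less than $1/2$. So these lengths $\rho$ are admissible.

For each $l\geq 1$, at most $U$ edges between units have $v-u=l$. Since $\lambda(e)\le L$ and $\sum_e\lambda(e)=S$,
\[
\sum_e\frac{\lambda(e)}{\sqrt{2\rho(e)}}\ \le\ S+LU\sum_{l=1}^U\sqrt{U/l}\ \le\ S+2LU^2 .
\]
By concavity of the logarithm,
\[
H\ \le\ 1+2\sum_e\frac{\lambda(e)}S\log\frac1{\sqrt{2\rho(e)}}\ \le\ 1+2\log\Bigl(1+\frac{2LU^2}S\Bigr).
\]

For the second bound, take $\rho(e)=\omega_{\ell(e)}$. This is admissible because $\sum_i\omega_i=1$ and a path enters each layer at most once.
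\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Write $\kappa=U/L\ge1$. Consider any architecture with $W'\le W$ parameters, at most $U$ units and at most $L$ layers, whose activation functions are piecewise linear with at most $p+1$ pieces. Let $\bar L$, $H$ and $A$ be its quantities from Theorem~\ref{thm:upper}, and put $S=\bar LW'\le LW$.

The function $t\mapsto t\log(87pU/t)$ is increasing on $(0,U]$, so
\[
\bar LW'\log(87pU/\bar L)\le WL\log(87p\kappa).
\]
The function $S\mapsto S\log(1+2LU^2/S)$ is increasing too, so Lemma~\ref{lem:entropy} gives
\[
SH\le WL\bigl(1+2\log(1+2U^2/W)\bigr).
\]
Hence $A\le WB$, where
\begin{equation}\label{eq:B}
B=L\log(174p\kappa)+2L\log(1+2U^2/W)+\log(30\kappa L^2).
\end{equation}
The functions $t\mapsto t\log(2WB/t)$ and, for $m\ge W$, $t\mapsto t\log(\eu m/t)$ are increasing on $(0,W]$. Theorem~\ref{thm:upper} therefore yields
\begin{equation}\label{eq:final}
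\Pdim(\cF)\le W\bigl(B+\log(2B)\bigr),
\qquad
\log\Pi_\cF(m)\le WB+W\log(\eu m/W)\quad(m\ge W).
\end{equation}
From now on $p$ is fixed. The last term of \eqref{eq:B} is always $O(L\log(2\kappa))$, and it is $o(L\log\kappa)$ when $L,\kappa\to\infty$. The lower bounds in (a), (b) and (c) are those of Theorem~\ref{thm:lower}, so in these parts only the upper bounds need proof.

(a) An architecture with $n$ inputs and at most $U$ units has at most
\[
W^*=nU+\binom U2+U
\]
parameters, and $U^2/W^*\le2$. We apply \eqref{eq:final} with $W=W^*$, for which $B=O(L\log(2\kappa))$.

(b) We have $1+2U^2/W=1+2\kappa^2L^2/W\le(2\kappa+L^2/W)^3$. Thus $B=O(L\log(2\kappa+L^2/W))$, which is $O(L\log(2\kappa))$ if $W\ge L^2$.

(c) If $W=W^*$ or $W\ge U^2$, the middle term of \eqref{eq:B} is $O(L)$. Hence $B+\log(2B)=(1+o(1))L\log\kappa$. Moreover, $W^*=(1+o(1))(nU+U^2/2)$ uniformly in $n$.

(d) The upper bound follows from \eqref{eq:final}, the estimate of $B$ in (b), and $\Pi_\cF(m)\le2^m$. For the lower bound we use two architectures. The one from Theorem~\ref{thm:lower} has $\log\Pi_\cF(m)\ge\min\{m,\,cWL\log(2\kappa)\}$. A single linear unit with $W-1$ inputs has
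\[
\Pi_\cF(m)=2\sum_{l=0}^{W-1}\binom{m-1}l\ \ge\ \binom m{W-1}\ \ge\ (m/W)^{W-1},
\]
where the equality is Cover's formula \cite{C65}. The larger of these two lower bounds on $\log\Pi_\cF(m)$ has the stated order.
\end{proof}

\end{document}
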